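\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage{hyperref}

\def\T{{ \mathrm{\scriptscriptstyle T} }}
\newcommand{\pr}{{\rm pr}}
\newcommand{\lamg}{\lambda_{\rm g}}
\DeclareMathOperator*{\ave}{ave}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{The first minimum survives: Global optimality of the square-root Cox lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The square root that makes Cox's partial likelihood pivotal also makes it nonconvex. The penalty level is then calibrated for a local minimizer, although the estimator is defined as a global one. We determine when the two agree. An explicit inequality on the risk sets is necessary and sufficient for the local and global zero-thresholds to coincide for every design. Asymptotically, it holds when the proportion $\pi$ of events exceeds one half; below one half, the worst relative gap is $n^{-2\pi+o(1)}$. For pure noise and a design fixed in advance, a gap also requires that survival at the end of the study be at least $1/e$, and the critical dimension is $\log p=n^{2\pi}$. The same inequality certifies the global optimality of a nonzero fit in linear time, with no condition on the design.
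\end{abstract}

\section{Introduction}
\subsection{Setting}
A survival study follows $n$ subjects until an event occurs or follow-up stops. Subject $i$ has an event time $T_i$, a censoring time $C_i$ and $p$ covariates, which form the $i$th row of a design matrix $X$. One observes $Y_i=\min(T_i,C_i)$ and $\Delta_i=1\{T_i\le C_i\}$. We suppose that there are $d\ge1$ events, at distinct times, and label the subjects so that subject $k\le d$ is the $k$th to fail. The risk set $R_k=\{j:Y_j\ge Y_k\}$ has size $r_k$, and we suppose that $r_1\ge2$.

For a linear predictor $\eta\in\mathbb R^n$, the negative log-partial likelihood of \citet{Cox1972} is
\begin{equation*}
L(\eta)=\sum_{k=1}^d\log\frac{W_k}{w_k},\qquad w_j=e^{\eta_j},\qquad W_k=\sum_{j\in R_k}w_j .
\end{equation*}
It is positive, convex, and unchanged when a constant is added to $\eta$. With $l_n(\beta)=L(X\beta)/n$, the Cox lasso \citep{Tibshirani1997} selects covariates by minimizing $l_n(\beta)+\tilde\lambda\|\beta\|_1$.

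\subsection{The square-root criterion and its two thresholds}
To free the choice of the penalty level from the censoring rate, \citet{vCS2025} define their estimator, in its $\ell_1$ version, as the minimizer of the pivotal information criterion
\begin{equation}\label{eq:pic}
F(\beta)=l_n(\beta)^{1/2}+\lambda\|\beta\|_1 ,\qquad\lambda>0.
\end{equation}
Two thresholds are attached to this criterion:
\begin{equation*}
\lambda_0=\frac{\|\nabla l_n(0)\|_\infty}{2\,l_n(0)^{1/2}},\qquad
\lamg=\sup_{\beta\ne0}\frac{l_n(0)^{1/2}-l_n(\beta)^{1/2}}{\|\beta\|_1}\ \ge\ \lambda_0 .
\end{equation*}
The origin is stationary if and only if $\lambda\ge\lambda_0$, and is a local minimizer when $\lambda>\lambda_0$. It is a global minimizer if and only if $\lambda\ge\lamg$. The method sets $\lambda$ at the detection boundary $\lambda_\alpha$, the upper $\alpha$-quantile of $\lambda_0$ under pure noise. Yet it is $\lamg$ that decides whether the minimizer of~\eqref{eq:pic} selects a covariate.

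For the square-root lasso in linear regression \citep{BCW2011} the two thresholds are equal, because the root of the residual sum of squares is convex. Cox's loss grows at most linearly, so $l_n^{1/2}$ grows sublinearly and is \emph{never} convex, unless it is constant. We therefore ask: when is $\lamg=\lambda_0$, and more generally, when is the first stationary point on the lasso path the global minimizer of~\eqref{eq:pic}?

\subsection{Global optimality for sparse estimators}
Three lines of work bear on this question.

The first is the theory of zero-thresholding functions. \citet{Giacobino2017} developed it for convex criteria and \citet{PIC2026} extended it to nonconvex ones. Theorem~4 of the latter identifies the local threshold in general, but the global one only when loss and penalty are convex. Theorem~1 of \citet{vCS2025} is accordingly a local statement.

The second offsets nonconvexity by curvature of the loss in sparse directions. This gives global optimality or uniqueness of suitable local solutions \citep{FanLv2011,ZhangZhang2012,LohWainwright2017}, with versions for Cox's model in \citet{Bradic2011} and \citet{FanGongSun2021}. For least squares, \citet{Carlsson2020} give conditions to be checked at a stationary point. These results require restricted eigenvalue or similar conditions on the design.

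The third is duality. \citet{Wilson2021} computed the Fenchel conjugate of $L$ in closed form for use in kernel learning. Our Lemma~\ref{lem:curve} is a form of that computation. Our starting point is a further observation: when all martingale residuals are multiplied by a common factor $s$, the derivative of the loss with respect to $s$ is a convex function of $s$.

We obtain three main results. First, a second-order condition at one point implies global optimality for any design, and at the origin this condition is also necessary. Second, the condition has a sharp threshold at $50\%$ censoring, beyond which we find the exponent of the worst gap between $\lamg$ and $\lambda_0$. Third, for pure noise and a design fixed in advance, we find the phase diagram in terms of censoring, length of follow-up and dimension. None of these results restricts the correlations between covariates.

\subsection{Notation}\label{sct:notation}
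At a given $\eta$, let $A_k=\sum_{l\le k}1/W_l$, with $A_0=0$, be Breslow's estimate of the cumulative hazard. Let $k(j)$ be the number of risk sets containing $j$. The Cox--Snell residuals are $m_j=w_jA_{k(j)}$ and the martingale residuals are $u_j=\Delta_j-m_j$, so that $u=-\nabla L(\eta)$ and $\sum_ju_j=0$. The central quantity is
\begin{equation*}
Q(\eta)=\sum_{k=1}^d\frac1{A_k}\Bigl(\frac1{w_k}-\frac1{W_k}\Bigr),
\end{equation*}
which costs $O(n)$ operations once the times are sorted. We write $L_0=L(0)$ and $Q_0=Q(0)$.

A point $\beta$ is stationary for~\eqref{eq:pic} exactly when it solves the Cox lasso with $\tilde\lambda=2\lambda\,l_n(\beta)^{1/2}$; see Proposition~2 of \citet{vCS2025}. The stationary points form a nonempty closed set, which is bounded by~\eqref{eq:apriori} below. We call \emph{first stationary point} one with the largest loss. It has the largest $\tilde\lambda$, and so is the first met when the lasso path is followed from the origin.

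\section{From local to global minimizers}
\subsection{An exact criterion and the threshold at one half}
Our first result is deterministic. For given survival data, let
\begin{equation*}
\rho=\sup_X\ \lamg/\lambda_0 ,
\end{equation*}
the supremum being over all designs, of any dimension, with $\lambda_0>0$. If $\lambda_0=0$, the origin minimizes $l_n$ and $\lamg=0$.

\begin{theorem}\label{thm:exact}
For any survival data:
\begin{enumerate}
\item[\rm(i)] Whatever $X$ and $\lambda$, a first stationary point $\hat\beta$ with
\begin{equation}\label{eq:cert}
Q(X\hat\beta)\le2L(X\hat\beta)
\end{equation}
is a global minimizer of~\eqref{eq:pic}.
\item[\rm(ii)] We have $1\le\rho\le2$, and $\rho=1$ if and only if $Q_0\le2L_0$, that is,
\begin{equation}\label{eq:cert0}
\sum_{k=1}^d\frac{1-1/r_k}{1/r_1+\dots+1/r_k}\ \le\ 2\sum_{k=1}^d\log r_k .
\end{equation}
The value of $\rho$ is the same if $X$ is restricted to one standardized column.
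\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:A}. It also shows that $Q=u^\T(\nabla^2L)^{+}u$, the largest score statistic that any covariate could produce. Condition~\eqref{eq:cert} thus says that the Hessian of $L^{1/2}$ is positive semidefinite at the single point $X\hat\beta$.

Since $Q_0\le n\sum_{k\le d}1/k$ and $L_0\ge\log d!$, the counts $n$ and $d$ may suffice to check~\eqref{eq:cert0}. For $n=200$ and $d=140$, the sizes in the main simulations of \citet{vCS2025}, we get $Q_0<1105$ and $2L_0>1110$. Hence $\lamg=\lambda_0$ for every design and every censoring pattern with these counts.

Both sides of~\eqref{eq:cert0} are of order $n\log n$, so the comparison turns on constants.

\begin{assumption}\label{as1}
The pairs $(Y_i,\Delta_i)$ are independent with a common fixed law, $p_0=\pr(\Delta=1)>0$, and $Y$ has a continuous distribution given $\Delta=1$.
\end{assumption}

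Let $t_0$ be the left end of the support of $Y$ given $\Delta=1$, and put
\begin{equation*}
\pi=p_0/\pr(Y>t_0)\in(0,1].
\end{equation*}
This is the proportion of events among the subjects who enter the partial likelihood. When events can occur from the start of follow-up, $1-\pi$ is simply the censoring rate.

\begin{theorem}\label{thm:half}
Under Assumption~\ref{as1}, almost surely $Q_0/L_0\to1/\pi$, and:
\begin{enumerate}
\item[\rm(i)] if $\pi>1/2$, then $\rho=1$ for all large $n$;
\item[\rm(ii)] if $\pi<1/2$, then $\rho=1+n^{-2\pi+o(1)}$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:A} contains the proof. No model linking outcomes to covariates is assumed. With fewer than half of the subjects censored, the local threshold is exactly the global one. With more than half, one covariate can make the origin a strict local minimizer that is not global. This happens only in a polynomially narrow range of $\lambda$, whereas convexity of $L$ alone gives only $\rho\le2$.

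\begin{remark}
The threshold is the exponent of the transform. For $l_n^q$ with $0<q<1$, the proof of Theorem~\ref{thm:exact} applies with $g(v)=v\{L/\ell(v)\}^{1-q}$ in~\eqref{eq:rhos} and $b=1/(1-q)$ in Lemma~\ref{lem:cross}. The criterion becomes $(1-q)Q_0\le L_0$. It eventually holds if $1-\pi<q$ and fails if $1-\pi>q$.
\end{remark}

\subsection{Designs fixed in advance}
The worst design in Theorem~\ref{thm:half}(ii) is built from the outcomes. For the calibration, what matters is whether a gap can arise by chance, from covariates unrelated to survival.

\begin{assumption}\label{as2}
The pairs $(T_i,C_i)$ are independent with a common fixed law, $T$ is independent of $C$ and has hazard $h_0$, and $p_0>0$. Follow-up ends at a time $\tau$, with $C\le\tau$ and $\pr(Y=\tau)>0$. The design is deterministic, and its $p=p_n$ columns are centred with squared norm $n$.
\end{assumption}

This implies Assumption~\ref{as1}. Let $B_n=\max_{i,j}|x_{ij}|$ and $H_\tau=\int_0^\tau h_0$, so that $H_\tau>1$ means $\pr(T>\tau)<1/e$.

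\begin{theorem}\label{thm:fixed}
Let Assumption~\ref{as2} hold.
\begin{enumerate}
\item[\rm(i)] If $\pi>1/2$ or $H_\tau>1$, then $\pr(\lamg=\lambda_0)\to1$ for every sequence of designs.
\item[\rm(ii)] The same limit holds if $\log p\le n^a$ for some $a<2\pi$ and at least one column has sup-norm $o(n^{1/2})$. It also holds if $B_n\log(2p)=o(n^{1/2})$.
\item[\rm(iii)] If $\pi<1/2$, $H_\tau<1$ and $a>2\pi$, there are designs with $\log p\le n^a$ and a bounded column for which $\pr(\lamg=\lambda_0)\to0$.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & $\pr(T>\tau)<1/e$ & $\pr(T>\tau)>1/e$\\
\midrule
$\pi>1/2$ & every $p$ & every $p$\\
$\pi<1/2$ & every $p$ & up to $\log p=n^{2\pi+o(1)}$\\
\bottomrule
\end{tabular}
\caption{Dimensions for which, under pure noise, $\lamg=\lambda_0$ with probability tending to one for all fixed designs having a column of sup-norm $o(n^{1/2})$.}
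\label{tab:phase}
\end{table}

Table~\ref{tab:phase} summarizes the theorem, which is proved in Appendix~\ref{app:B}. The mechanism is as follows. A direction along which $L^{1/2}$ bends downwards must single out the early failures over a range of ranks whose ends have ratio about $n^{2\pi}$. A family of columns fixed in advance needs $\log p$ of that order to contain such a direction by chance. If $H_\tau>1$, the subjects who survive to $\tau$ have larger absolute residuals than the early failures. Any family rich enough to match the early failures then scores higher by matching survivors.

The dimension condition of \citet{vCS2025} implies $B_n\log(2p)=o(n^{1/2})$. Under their assumptions, and at every censoring rate, the origin is therefore a global minimizer exactly when $\lambda_0\le\lambda$, outside an event of vanishing probability. Their statements on the level thus carry over to the global minimizer of~\eqref{eq:pic}. This does not extend to bounded penalties such as SCAD and MCP in their usual parametrization.

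\begin{proposition}\label{prop:scad}
Let Assumption~\ref{as2} hold with $B_n\log(2p)=o(n^{1/2})$, and fix $\alpha\in(0,1)$. Replace $\lambda\|\beta\|_1$ in~\eqref{eq:pic} by $\sum_jP_\lambda(\beta_j)$, where $P_\lambda(0)=0$ and $P_\lambda\le c\lambda^2$ for a constant $c$. At $\lambda=\lambda_\alpha$, the probability that the origin is a global minimizer tends to zero.
\end{proposition}

The proof ends Appendix~\ref{app:B}. With such penalties the estimator has to be defined as a local solution, such as the warm-started one that \citet{vCS2025} compute.

\subsection{Nonzero fits}
\textit{When the certificate holds.} Condition~\eqref{eq:cert} can be checked on any fit. At a consistent fit it has the same threshold as at the origin.

\begin{proposition}\label{prop:alt}
Let $(T_i,C_i,\eta_i^*)$ be independent with a common fixed law. Suppose that $\eta_i^*$ is bounded, that $p_0>0$, and that, given $\eta_i^*$, the time $T_i$ is independent of $C_i$ and has hazard $h_0e^{\eta_i^*}$. If $\|X\hat\beta-\eta^*\|_\infty\to0$ in probability, then $Q(X\hat\beta)/L(X\hat\beta)\to1/\pi$ in probability.
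\end{proposition}

For $\pi>1/2$, a first stationary point that is consistent in this sense is therefore a global minimizer with probability tending to one. Consistency is a hypothesis here; we do not prove it for $\lambda=\lambda_\alpha$.

\textit{When it fails.} Even without~\eqref{eq:cert}, two stationary points cannot have very different losses.

\begin{proposition}\label{prop:close}
For any data and design, every solution of the Cox lasso satisfies
\begin{equation}\label{eq:apriori}
\tilde\lambda\|\beta\|_1\le\min\bigl[1,\{2l_n(\beta)\}^{1/2}\bigr].
\end{equation}
If two stationary points of~\eqref{eq:pic} have losses $l_1\ge l_2$ with $l_1>2$, then
\begin{equation*}
l_1-l_2\le\{1-(2/l_1)^{1/2}\}^{-1/2}.
\end{equation*}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:C}. When the first stationary point has a loss of order $\log n$, all stationary points thus solve lasso problems whose penalties agree up to a factor $1+O(1/\log n)$.

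\section{Conclusions}
The square-root partial likelihood is not convex, but with the $\ell_1$ penalty its local calibration is a global one under broad conditions. This holds simultaneously for all designs below $50\%$ censoring. Under pure noise it holds for each fixed design in the region of Table~\ref{tab:phase}, and elsewhere the relative error is at most $n^{-2\pi+o(1)}$. In practice, \eqref{eq:cert} can be reported with a fit at negligible cost. We have not treated tied event times or the boundary cases $\pi=1/2$, $H_\tau=1$ and $a=2\pi$.

\appendix

\section{Proofs of Theorems~\ref{thm:exact} and~\ref{thm:half}}\label{app:A}

Fix $\eta$, write $L=L(\eta)$ and $Q=Q(\eta)$, and put $S_k=W_kA_{k-1}$. We have $\sum_{j\in R_k}m_j=\sum_lW_{\max(k,l)}/W_l=S_k+d-k+1$, and $R_k$ contains $d-k+1$ events. Hence
\begin{equation}\label{eq:ident}
S_k=-\sum_{j\in R_k}u_j,\qquad 1+S_k=W_kA_k,\qquad L=\sum_{k=1}^d\log\frac{1+S_k}{1-u_k}.
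\end{equation}
We set $R_{d+1}=\emptyset$ and $S_{d+1}=W_{d+1}=0$. Define
\begin{equation*}
\ell(s)=\sum_{k=1}^d\log\frac{1+sS_k}{1-su_k}\quad(0\le s\le1),\qquad J(s)=\int_s^1\frac{\ell'(v)}v\,\mathrm dv\quad(0<s\le1).
\end{equation*}
Since $S_k+u_k=(W_k-w_k)A_k$ and $u_k<1$,
\begin{equation}\label{eq:deriv}
\ell'(s)=\sum_{k=1}^d\frac{(W_k-w_k)A_k}{(1+sS_k)(1-su_k)}>0 .
\end{equation}
In particular, $\ell(0)=0$, $\ell(1)=L$, $\ell'(1)=Q$ and $J(s)\ge L-\ell(s)$.

\begin{lemma}\label{lem:curve}
There is a smooth curve $\eta(s)$, $0<s\le1$, with $\eta(1)=\eta$, along which the residual vector is $su$, the loss is $\ell(s)$, and $u^\T\{\eta(s)-\eta\}=J(s)$. For every $\zeta\in\mathbb R^n$,
\begin{equation}\label{eq:support}
L(\zeta)\ge\ell(s)-s\{u^\T(\zeta-\eta)-J(s)\}.
\end{equation}
\end{lemma}

\begin{proof}
Put $A_1(s)=A_1$ and $A_k(s)=A_{k-1}(s)\{1+1/(sS_k)\}$ for $k\ge2$. For $j\in R_1$, put $w_j(s)=(\Delta_j-su_j)/A_{k(j)}(s)>0$, and leave the other weights unchanged. Let $\eta_j(s)=\log w_j(s)$, so that $\eta(1)=\eta$.

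We show by backward induction that $W_k(s)A_k(s)=1+sS_k$. The identity at $k+1$ gives $W_{k+1}(s)A_k(s)=sS_{k+1}$, which also holds for $k=d$. The set $R_k\setminus R_{k+1}$ contains one event, so by~\eqref{eq:ident} it adds $1+s(S_k-S_{k+1})$. This completes the induction.

It follows that $A_k(s)-A_{k-1}(s)=1/W_k(s)$. The $A_k(s)$ are therefore Breslow's estimates at $\eta(s)$, and the residual vector there is $su$. By~\eqref{eq:ident} the loss is $\ell(s)$. Differentiation gives $\ell'(s)=-s\,u^\T\eta'(s)$, whence the formula for $J$. Finally, \eqref{eq:support} is the tangent inequality for the convex function $L$ at $\eta(s)$.
\end{proof}

Differentiating $\nabla L\{\eta(s)\}=-su$ at $s=1$ also gives $Q=u^\T(\nabla^2L)^+u$.

\begin{lemma}\label{lem:cross}
For $b\ge1$, let $f_b(s)=\ell(s)-s^bL$.
\begin{enumerate}
\item[\rm(a)] If $f_b(s_1)>0$, then $f_b\ge0$ on $[0,s_1]$.
\item[\rm(b)] Let $b>1$. If $Q\le bL$, then $f_b>0$ on $(0,1)$. If $Q>bL$, then $f_b<0$ on some interval $(s_1,1)$.
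\end{enumerate}
\end{lemma}

\begin{proof}
Each nonzero term of~\eqref{eq:deriv} is log-convex, and remains so when multiplied by $s^{1-b}$. Thus $f_b'$ has the sign of the convex function $s^{1-b}\ell'(s)-bL$, and $\{s\in(0,1]:f_b'(s)\le0\}$ is an interval. Also $f_b(0)=f_b(1)=0$. If $f_b(s_2)<0<f_b(s_1)$ with $s_2<s_1$, then $f_b'$ takes a negative, a positive and a negative value in this order. This is impossible, which proves (a).

If $Q\le bL$, the interval contains $1$, so $f_b$ is increasing and then nonincreasing. Hence $f_b\ge0$, and a zero at $s\in(0,1)$ would make $f_b$ vanish on $[s,1]$. By analyticity it would vanish everywhere, contradicting $f_b'(0)=\ell'(0)>0$. If $Q>bL$, then $f_b'(1)>0$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:exact}}
For $0<s<1$, let
\begin{equation}\label{eq:rhos}
\rho(s)=\frac{2L^{1/2}\{L^{1/2}-\ell(s)^{1/2}\}}{J(s)}=\frac1{J(s)}\int_s^1g(v)\frac{\ell'(v)}v\,\mathrm dv,\qquad g(v)=v\Bigl\{\frac L{\ell(v)}\Bigr\}^{1/2}.
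\end{equation}
This is a weighted average of $g$, and $1-g$ has the sign of $f_2$. By Lemma~\ref{lem:cross}(b), $\rho(s)<1$ for all $s$ if $Q\le2L$, and $\rho(s)>1$ for some $s$ otherwise. Moreover $\rho(s)\to1$ as $s\to1$, and $\rho(s)\le2$ because $J(s)\ge L-\ell(s)$.

If $L(\zeta)<L$, let $s\in(0,1)$ solve $\ell(s)=L(\zeta)$. Then \eqref{eq:support} gives $u^\T(\zeta-\eta)\ge J(s)>0$, so that
\begin{equation}\label{eq:tangent}
L^{1/2}-L(\zeta)^{1/2}\le\rho(s)\,\frac{u^\T(\zeta-\eta)}{2L^{1/2}},
\end{equation}
with equality at $\zeta=\eta(s)$.

\textit{Part (i).} Take $\eta=X\hat\beta$. A global minimizer $\beta$ exists by coercivity. It is stationary, so $l_n(\beta)\le l_n(\hat\beta)$. Stationarity of $\hat\beta$ gives
\begin{equation*}
\frac{u^\T X(\beta-\hat\beta)}{2(nL)^{1/2}}\le\lambda(\|\beta\|_1-\|\hat\beta\|_1).
\end{equation*}
If $l_n(\beta)<l_n(\hat\beta)$, this and~\eqref{eq:tangent} yield $F(\beta)>F(\hat\beta)$, which is impossible. The two points thus have the same loss and solve the same lasso problem. They have the same $\ell_1$ norm, and $F(\beta)=F(\hat\beta)$.

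\textit{Part (ii).} Take $\eta=0$, so that $\lambda_0=\|X^\T u\|_\infty/\{2(nL_0)^{1/2}\}$. By~\eqref{eq:tangent} and H\"older's inequality, $\lamg\le\lambda_0\sup_s\rho(s)$. For the single column $X=\eta(s)$, the choice $\beta=1$ gives $\lamg\ge\rho(s)\lambda_0$, and standardizing the column does not change the ratio. Hence $\rho=\sup_s\rho(s)$, and the claims follow. \qed

\subsection*{Proof of Theorem~\ref{thm:half}}
From here to the end of Appendix~\ref{app:B}, $\eta=0$. The following statements hold almost surely. The first $n/\log n$ event times exceed $t_0$ and tend to it, so $r_k/n\to\pr(Y>t_0)$ uniformly in $k\le n/\log n$. Since $\log d!\le L_0\le d\log n$,
\begin{equation}\label{eq:basic}
L_0\sim\pi r_1\log n,\qquad A_k\ge\frac k{r_1}\ \text{ for all }k,\qquad A_k\sim\frac k{r_1}\ \text{ uniformly in }k\le\frac n{\log n}.
\end{equation}
The terms of $Q_0$ with $k>n/\log n$ sum to $O(n\log\log n)$, so $Q_0\sim r_1\log n$. This gives $Q_0/L_0\to1/\pi$ and part (i).

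For $s=1-\theta$, the identity $u_k=1-A_k$ gives
\begin{equation*}
L_0-\ell(s)=\sum_k\log\Bigl(1+\frac\theta{sA_k}\Bigr)+\sum_k\log\frac{s+sS_k}{1+sS_k}.
\end{equation*}
Let $\theta=n^{-a+o(1)}$ with $0<a<1$. The second sum lies in $[d\log s,0]$ and is $O(n\theta)$. In the first, the ranges $k\le n\theta\log n$ and $k>n/\log n$ contribute $O(n\theta\log\log n)$ by~\eqref{eq:basic}. The other terms are uniformly equivalent to $r_1\theta/k$. For any value of $\pi$, therefore,
\begin{equation}\label{eq:expansion}
L_0-\ell(1-\theta)=\theta L_0\Bigl\{\frac a\pi+o(1)\Bigr\},\qquad g(1-\theta)=1+\theta\Bigl\{\frac a{2\pi}-1+o(1)\Bigr\}.
\end{equation}

Now let $\pi<1/2$, and let $\epsilon>0$ be small. At $s_1=1-n^{-2\pi+\epsilon}$ we have $g(s_1)<1$ for large $n$. By Lemma~\ref{lem:cross}(a), $g\le1$ on $(0,s_1]$. On $[s_1,1]$ we have $g\le g(s_1)/s_1$, since $\ell$ is increasing. Hence $\rho\le1/s_1$.

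For $\theta=n^{-2\pi-\epsilon}$, \eqref{eq:expansion} gives $g\ge1+c\theta$ on $[1-\theta,1-\theta/2]$, for some $c>0$. By Lemma~\ref{lem:cross}(a), $g\ge1$ on $[1-\theta/2,1]$. By the first relation in~\eqref{eq:expansion}, each interval carries asymptotically half of the weight in the average $\rho(1-\theta)$. Hence $\rho\ge1+c\theta/3$ for large $n$. Letting $\epsilon\to0$ proves part (ii). \qed

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:B}

We condition on the unordered sample of pairs $(Y_i,\Delta_i)$. The subjects are labelled by their outcomes, the events coming first as before, and ties are broken at random. Then $u$, $m$, $A_k$ and $R_k$ are fixed, and the rows of $X$ are in uniformly random order. For almost every sequence of samples, \eqref{eq:basic} and~\eqref{eq:expansion} hold, $d$ and the number of subjects censored at $\tau$ are of order $n$, and $A_d\to H_\tau\in(0,\infty)$ by consistency of the Nelson--Aalen estimator. In particular, $r_d$ is of order $n$ and $u$ is bounded. By dominated convergence it suffices to argue along such a sequence.

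Let $\mathcal T$ consist of the columns of $X$ and their negatives, and let $\mathcal K$ be its convex hull. Write
\begin{equation*}
N(v)=\|X^\T v\|_\infty=\max_{x\in\mathcal K}v^\T x,\qquad U=N(u),\qquad\gamma(x)=U-u^\T x .
\end{equation*}
The deficit $\gamma$ is affine and nonnegative on $\mathcal K$. Let $x^*\in\mathcal T$ satisfy $\gamma(x^*)=0$. The letter $C$ now denotes constants that do not depend on $n$ or $X$, and $\ave$ is an arithmetic mean.

Put $\varphi(y)=e^y-1-y$. We have $y^2\le2\varphi(y)$ for $y\ge0$, and $(1-e^y)^2\le2\varphi(y)$ for $y\le0$, as differentiation shows. Consequently, for all $y$ and all $b>0$,
\begin{equation}\label{eq:phi}
|y|\le\{2\varphi(y)\}^{1/2}+\varphi(y),\qquad(|y|-b)_+\le\Bigl(1+\frac1{2b}\Bigr)\varphi(y).
\end{equation}

\subsection*{The shape of a direction that beats the origin}

\begin{lemma}\label{lem:bad}
Let $n$ be large and $\lamg>\lambda_0$. Then $U>0$, and there are $x\in\mathcal K$, $\theta\in(0,n^{-\pi/2})$ and $\xi_1,\dots,\xi_d$ with the following properties, where $t=2\theta L_0$, $\zeta=tx/U$ and $\bar\zeta=\ave_{j\in R_d}\zeta_j$:
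\begin{enumerate}
\item[\rm(a)] $\gamma(x)\le\theta U/2$;
\item[\rm(b)] $\sum_jm_j|\zeta_j-\bar\zeta|\le Ct(\log n)^{-1/2}$ and $\sum_{k\le d}(\zeta_k-\bar\zeta)=t+o(t)$;
\item[\rm(c)] $\sum_{k\le d}A_k\varphi(\xi_k)\le\theta^2L_0$ and $\sum_{k\le d}|\zeta_k-\bar\zeta-\xi_k|=o(t)$.
\end{enumerate}
The $o(\cdot)$ terms are uniform in $X$.
\end{lemma}

\begin{proof}
If $U=0$, then $\lamg=\lambda_0=0$. So $U>0$, and some $\beta\ne0$ satisfies $L(X\beta)^{1/2}<L_0^{1/2}-U\|\beta\|_1/(2L_0^{1/2})$. Put $\zeta=X\beta$, $x=\zeta/\|\beta\|_1$, $t=U\|\beta\|_1$ and $\theta=t/(2L_0)$. Then $\theta<1$ and $L(\zeta)<(1-\theta)^2L_0$. In terms of $D=L(\zeta)-L_0+u^\T\zeta\ge0$, this reads
\begin{equation}\label{eq:budget}
t\gamma(x)/U+D<\theta^2L_0=\theta t/2,
\end{equation}
which gives (a).

With $s=1-\theta$, inequality~\eqref{eq:support} and the bounds $u^\T\zeta\le t$, $J(s)\ge L_0-\ell(s)$ give $L(\zeta)\ge s^2L_0+\theta f_1(s)$. Thus $f_1(s)<0$. But $f_1(1-n^{-\pi/2})>0$ by~\eqref{eq:expansion}, so $\theta<n^{-\pi/2}$ by Lemma~\ref{lem:cross}(a).

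Let $\mu_k=\log\ave_{j\in R_k}e^{\zeta_j}$. Then $D=\sum_kD_k$, where
\begin{equation*}
D_k=\mu_k-\ave_{j\in R_k}\zeta_j=\ave_{j\in R_k}\varphi(\zeta_j-\mu_k).
\end{equation*}
By~\eqref{eq:phi}, $\ave_{j\in R_k}|\zeta_j-\mu_k|\le\sigma_k:=(2D_k)^{1/2}+D_k$. Since $R_d\subset R_k$ and $r_k\le Cr_d$, also $|\bar\zeta-\mu_k|\le C\sigma_k$. Therefore
\begin{equation*}
\sum_jm_j|\zeta_j-\bar\zeta|=\sum_k\ave_{j\in R_k}|\zeta_j-\bar\zeta|\le C\{(nD)^{1/2}+D\}\le Ct(\log n)^{-1/2},
\end{equation*}
by~\eqref{eq:budget}. As $\sum_j(\Delta_j-m_j)(\zeta_j-\bar\zeta)=u^\T\zeta=t+o(t)$, this proves (b).

Let $\bar\mu_k=A_k^{-1}\sum_{l\le k}\mu_l/r_l$ and $\xi_k=\zeta_k-\bar\mu_k$. Dropping the censored subjects from each $D_l$ and applying Jensen's inequality gives
\begin{equation*}
D\ge\sum_k\sum_{l\le k}r_l^{-1}\varphi(\zeta_k-\mu_l)\ge\sum_kA_k\varphi(\xi_k).
\end{equation*}
Finally $1/(A_kr_l)\le C/k$ and $\sum_{l\le d}\log^2(ed/l)\le Cd$, so that
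\begin{equation*}
\sum_k|\bar\mu_k-\bar\zeta|\le C\sum_l\sigma_l\log(ed/l)\le C\{(nD)^{1/2}+D\log n\}=o(t).\qedhere
\end{equation*}
\end{proof}

\subsection*{Part (i)}
The case $\pi>1/2$ follows from Theorem~\ref{thm:half}, so let $H_\tau>1$. Throughout the rest of this appendix,
\begin{equation*}
K_2=\lfloor n(\log n)^{-1/4}\rfloor .
\end{equation*}
Let $G_0=\{1,\dots,K_2\}$ be the earliest failures. Choose disjoint sets $G_1,\dots,G_M$ of size $K_2$ among the subjects censored at $\tau$, with $M\to\infty$. Put $\nu_j=1$ on $G_0\cup\dots\cup G_M$ and $\nu_j=|u_j|$ elsewhere, and define
\begin{equation*}
\Gamma_i=\sup_{x\in\mathcal K,\ z\in\mathbb R}\Bigl\{\sum_{j\in G_i}(x_j-z)-\sum_{j\notin G_i}\nu_j|x_j-z|\Bigr\}.
\end{equation*}
Permuting the blocks $G_i$ preserves $\nu$ and the law of $X$, so $\Gamma_0,\dots,\Gamma_M$ are exchangeable.

For large $n$ we have $A_d>1$, and so $|u_j|\le A_d\nu_j$ for all $j$. If $i\ge1$, then $u_j=-A_d$ on $G_i$, and the expression in braces is at most $-\sum_ju_j(x_j-z)/A_d$. Hence $\Gamma_i\le U/A_d$.

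Suppose that $\lamg>\lambda_0$. Censored subjects have $|u_j|=m_j$, and events $k>K_2$ have $m_k\ge K_2/n$. Hence $\nu_j+\Delta_j\le C(\log n)^{1/4}m_j$ for all $j\notin G_0$. Lemma~\ref{lem:bad}(b), with $z=U\bar\zeta/t$, now gives $\Gamma_0\ge\{1-o(1)\}U$. For large $n$ this implies $\Gamma_0>\max_{i\ge1}\Gamma_i$, an event of probability at most $1/(M+1)$. \qed

\subsection*{Two lemmas on randomly permuted designs}
Let $\varepsilon_i$ be independent random signs and $Z_i$ independent standard normal variables. The number $\omega=E\,N(\varepsilon)$ does not depend on the order of the rows, and
\begin{equation*}
(n/2)^{1/2}\le\omega\le\{2n\log(2p)\}^{1/2}
\end{equation*}
by Khintchine's inequality and the sub-Gaussian maximal inequality. Write $[x]_b$ for $x$ with each coordinate clipped to $[-b,b]$.

We use the theorem of \citet{BednorzLatala2014}: there is a universal $C$ such that the elements of any finite set $\mathcal F\subset\mathbb R^n$ can be split as $x=x'+x''$ with
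\begin{equation}\label{eq:BL}
\max_{x\in\mathcal F}\|x'\|_1+E\max_{x\in\mathcal F}Z^\T x''\le C\,E\max_{x\in\mathcal F}\varepsilon^\T x .
\end{equation}

\begin{lemma}\label{lem:perm}
\begin{enumerate}
\item[\rm(a)] $E\,N(1_G)\le2\omega$ for every fixed set $G$ of labels.
\item[\rm(b)] If some column has sup-norm $o(n^{1/2})$, then $U/\omega$ and $\omega/U$ are $O_{\pr}(1)$.
\item[\rm(c)] Let $c$ be a fixed vector with $K\le K_2$ entries $1$, $K$ entries $-1$, and zeros elsewhere. Let $\mathcal T_M$ be the set of averages of $M$ elements of $\mathcal T$, with repetitions allowed. Uniformly in $M$ and $b>0$,
\begin{equation*}
E\max_{x\in\mathcal T_M}|c^\T[x]_b|\le o(\omega)+8bM\log(2p).
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X_i$ be the $i$th row and $\omega_K=E\|\sum_{i\le K}\varepsilon_iX_i\|_\infty$. By Jensen's inequality and the triangle inequality, $\omega_K\le\omega\le\lceil n/K\rceil\omega_K$. We use repeatedly that swapping rows at random within disjoint pairs preserves the law of $X$.

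(a) The columns are centred, so we may assume $|G|\le n/2$. Take $G'$ of the same size, disjoint from $G$. Given the rows in $G$, the mean of $X^\T(1_G-1_{G'})$ is $X^\T1_G$ times $n/(n-|G|)$. Hence $E\,N(1_G)\le E\,N(1_G-1_{G'})\le2\omega$, the last step by random swaps.

(b) Writing $u$ as a constant plus an integral of indicators, (a) gives $EU\le2(1+A_d)\omega$. For the lower bound, let $K=\lfloor d/2\rfloor$, and note that $u_k-u_{k+K}\ge K/n$ for $k\le K$. Random swaps, symmetry and the contraction principle give
\begin{equation*}
EU\ge\frac K{2n}E\Bigl\|\sum_{k\le K}\varepsilon_k(X_k-X_{k+K})\Bigr\|_\infty\ge\frac K{2n}\{\omega_K-(2n)^{1/2}\}.
\end{equation*}
For the second inequality, condition on the signs and the first $K$ rows, and observe that the mean of the remaining rows has sup-norm at most $2^{1/2}$.

Let $U_{ij}$ be the value of $U$ when $u_i$ and $u_j$ are interchanged. Then $U-U_{ij}\le(u_i-u_j)(x_i^*-x_j^*)$. The random transposition walk has spectral gap $2/n$ \citep{DiaconisShahshahani1981}, so
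\begin{equation*}
\operatorname{var}(U)\le\frac1{2n}\sum_{i,j}E(U-U_{ij})_+^2\le(1+A_d)^2n .
\end{equation*}
Along a subsequence with $\omega/n^{1/2}\to\infty$, Chebyshev's inequality gives $\omega/U=O_{\pr}(1)$. Along a subsequence with $\omega=O(n^{1/2})$, use $U\ge|u^\T x|$ for the column $x$ of sup-norm $o(n^{1/2})$. Since $u$ is bounded and $\|u\|_2^2$ is of order $n$, the combinatorial central limit theorem \citep{Hajek1961} shows that $u^\T x/\|u\|_2$ is asymptotically standard normal. Again $\omega/U=O_{\pr}(1)$.

(c) The set $\mathcal T_M$ is symmetric, so the absolute value may be dropped. By random swaps, the left-hand side is at most $2E\max_x\sum_{i\in I}\varepsilon_i[x_i]_b$, where the rows are now held in a fixed order and $I$ is a uniform subset of size $K$. The expectation over the signs is nonnegative and increases with $I$. Let $\chi_i$ be independent Bernoulli variables with mean $q=2K_2/n\to0$. Their sum is at least $K$ with probability at least $1/2$, so the left-hand side is at most $4E\max_x\sum_i\chi_i\varepsilon_i[x_i]_b$.

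Apply~\eqref{eq:BL} to $\mathcal T_M\subset\mathcal K$ and write $[x]_b=[x'']_b+y$, so that $|y_i|\le\min(|x_i'|,2b)$. Since $E\exp\{\chi_i|y_i|/(2b)\}\le\exp(q|y_i|/b)$,
\begin{equation*}
E\max_x\sum_i\chi_i|y_i|\le2bM\log(2p)+Cq\omega .
\end{equation*}
Next realize $\chi_i\varepsilon_i$ as $\operatorname{sign}(Z_i)1\{|Z_i|>z_q\}$, where $\pr(|Z_i|>z_q)=q$. Then $E(Z_i\mid\chi_i\varepsilon_i)$ is $\chi_i\varepsilon_i$ times a constant exceeding $z_q$. Clipping is a contraction, so the inequalities of Jensen and of Sudakov--Fernique give
\begin{equation*}
E\max_x\sum_i\chi_i\varepsilon_i[x_i'']_b\le z_q^{-1}E\max_xZ^\T[x'']_b\le C\omega/z_q=o(\omega).\qedhere
\end{equation*}
\end{proof}

The next lemma says that all directions with nearly maximal score are close to $x^*$, up to a common envelope.

\begin{lemma}\label{lem:env}
There are random variables $e_l\ge0$, $4<l\le2K_2$, with $E\sum_le_l\le C\omega\log n$, such that
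\begin{equation*}
|x_l-x_l^*|\le e_l+2n\gamma(x)/l\qquad\text{for all }x\in\mathcal K.
\end{equation*}
\end{lemma}

\begin{proof}
For events $k<l$ we have $u_k-u_l\ge(l-k)/n$, and $U_{kl}\ge u^\T x+(u_k-u_l)(x_l-x_k)$ for all $x\in\mathcal K$. Put
\begin{equation*}
e_{kl}=\frac{U_{kl}-U}{u_k-u_l}+x_k^*-x_l^* .
\end{equation*}
With $y=x-x^*$, we obtain
\begin{equation}\label{eq:swap}
y_l-y_k\le e_{kl}+n\gamma(x)/(l-k).
\end{equation}
The choice $x=x^*$ shows that $e_{kl}\ge0$. Since $U_{kl}$ and $U$ have the same law, $Ee_{kl}=E(x_k^*-x_l^*)$.

Let $I_r=\{2^r+1,\dots,2^{r+1}\}$ and $l\in I_r$. For large $n$, the blocks $I_{r-2}$ and $I_{r+2}$ consist of events, and they are at distance at least $l/2$ from $l$. Average~\eqref{eq:swap} over the pairs $(k,l)$ with $k\in I_{r-2}$ to bound $y_l$, and over the pairs $(l,k)$ with $k\in I_{r+2}$ to bound $-y_l$. This proves the claimed inequality with
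\begin{equation*}
e_l=\ave_{k\in I_{r-2}}e_{kl}+\ave_{k\in I_{r+2}}e_{lk}+\frac{2N(1_{I_{r-2}})}{|I_{r-2}|}+\frac{2N(1_{I_{r+2}})}{|I_{r+2}|}.
\end{equation*}
By Lemma~\ref{lem:perm}(a), $E\sum_{l\in I_r}e_l\le C\omega$. There are $O(\log n)$ blocks.
\end{proof}

\subsection*{Part (ii)}
We may assume $a\ge0$; under the hypothesis $B_n\log(2p)=o(n^{1/2})$, set $a=0$. In both cases Lemma~\ref{lem:perm}(b) applies. Fix $\epsilon>0$ with $a+3\epsilon<2\pi$. We work on the event $\{\lamg>\lambda_0\}$, with the objects of Lemma~\ref{lem:bad}.

\textit{Step 1: the direction $x$ is large on a sparse contrast.} Let $K_1$ be the smallest of the numbers $\lceil n^{j\epsilon}\rceil$, $j=1,2,\dots$, that is at least $n^{a+2\epsilon}\max(1,n\theta)$. Then $K_1\le2n^{a+3\epsilon}\max(1,n\theta)$. Let $c_k=1$ for $K_1<k\le K_2$, $c_k=-1$ for $K_2<k\le2K_2-K_1$, and $c_k=0$ otherwise. The vector $c$ sums to zero. It depends on $\theta$, but ranges over a deterministic list of bounded length, so bounds in probability for fixed $c$ apply to it.

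The convex conjugate of $\varphi$ is $(1+y)\log(1+y)-y$. For $y\ge0$, Young's inequality thus gives
\begin{equation*}
y\xi_k\le A_k\varphi(\xi_k)+\min\{y\log(1+y/A_k),\ y^2/(2A_k)\}.
\end{equation*}
Take $y=\theta(1-c_k)$, sum over $k\le d$, and use $A_k\ge k/r_1$. The minima vanish for $K_1<k\le K_2$. The other ranges contribute at most
\begin{align*}
&2n\theta^2&&\text{for }k\le n\theta,\\
&\tfrac12r_1\theta^2\{(a+3\epsilon)\log n+2\}&&\text{for }n\theta<k\le K_1,\\
&2n\theta^2\log(n/K_2)&&\text{for }k>K_2 .
\end{align*}
By~\eqref{eq:basic} and Lemma~\ref{lem:bad}(c),
\begin{equation*}
\sum_{k\le d}(1-c_k)\xi_k\le t\Bigl\{\frac12+\frac{a+3\epsilon}{4\pi}+o(1)\Bigr\}.
\end{equation*}
On the other hand, Lemma~\ref{lem:bad} gives $\sum_k\xi_k=t+o(t)$ and $\sum_kc_k\xi_k=c^\T\zeta+o(t)$. Since $a+3\epsilon<2\pi$, there is a constant $\kappa>0$ such that, for large $n$,
\begin{equation}\label{eq:large}
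c^\T x\ge\kappa U .
\end{equation}

By Lemma~\ref{lem:perm}(b), it remains to bound $c^\T x$ by a quantity that is $o_{\pr}(\omega)$. If $B_n\log(2p)=o(n^{1/2})$, this follows from Lemma~\ref{lem:perm}(c) with $M=1$ and $b=B_n$. From now on let $\log p\le n^a$, and put
\begin{equation*}
b=\omega n^{-a-\epsilon},\qquad M=\lceil\log^4n\rceil,\qquad I=\{K_1+1,\dots,2K_2\}.
\end{equation*}

\textit{Step 2: $x$ hardly exceeds $b/2$ on $I$.} For $k\in I$,
\begin{equation*}
|x_k|\le\frac Ut\bigl(|\xi_k|+|\zeta_k-\bar\zeta-\xi_k|\bigr)+\frac{N(1_{R_d})}{r_d}.
\end{equation*}
Lemma~\ref{lem:bad}(c) gives $\sum_{k\in I}\varphi(\xi_k)\le n\theta^2L_0/K_1$. Applying~\eqref{eq:phi} to $\xi_k$ at the level $tb/(2U)$ yields
\begin{equation}\label{eq:over}
\sum_{k\in I}\Bigl(|x_k|-\frac b2\Bigr)_+\le\frac{Un\theta}{2K_1}+\frac{U^2n}{4bK_1L_0}+o(U)+\frac{2K_2N(1_{R_d})}{r_d}=o_{\pr}(\omega),
\end{equation}
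because $n\theta/K_1\le n^{-2\epsilon}$, $bK_1\ge\omega n^\epsilon$ and $K_2=o(n)$.

\textit{Step 3: $x$ can be replaced by an average of few columns.} We use Maurey's sampling argument \citep{Pisier1981}. With $X$ held fixed, write $x=E'z$ for a random element $z$ of $\mathcal T$. For $k\in I$, let $v_k$ be $z_k-x_k^*$ clipped to $[-e_k,e_k]$. By Lemma~\ref{lem:env},
\begin{equation*}
|z_k-x_k^*-v_k|\le2n\gamma(z)/K_1 .
\end{equation*}
Let $(\bar z,\bar v)$ be the average of $M$ independent copies of $(z,v)$. By Markov's inequality, each of the bounds
\begin{equation*}
\gamma(\bar z)\le2\theta U,\qquad\sum_{k\in I}|\bar v_k-E'v_k|\le\frac{4\sum_ke_k}{M^{1/2}},\qquad|c^\T(\bar z-x)|\le\frac{4N(c)}{M^{1/2}}
\end{equation*}
fails with probability at most $1/4$. Fix a realization $\bar z\in\mathcal T_M$ satisfying all three. The last two right-hand sides are $o_{\pr}(\omega)$, by Lemmas~\ref{lem:env} and~\ref{lem:perm}(a). For $k\in I$,
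\begin{equation*}
|\bar z_k-x_k|\le|\bar v_k-E'v_k|+\frac{2n\{\gamma(\bar z)+\gamma(x)\}}{K_1}\le|\bar v_k-E'v_k|+5Un^{-a-2\epsilon},
\end{equation*}
and the last term is at most $b/2$ with probability tending to one. With~\eqref{eq:over}, this gives $\sum_{k\in I}(|\bar z_k|-b)_+=o_{\pr}(\omega)$. Since $c$ is supported in $I$,
\begin{equation*}
c^\T x\le c^\T[\bar z]_b+o_{\pr}(\omega)=o_{\pr}(\omega),
\end{equation*}
by Lemma~\ref{lem:perm}(c) and $bM\log(2p)=o(\omega)$. In view of~\eqref{eq:large}, $\pr(\lamg>\lambda_0)\to0$. \qed

\subsection*{Part (iii)}
Choose $a'$ with $2\pi<a'<\min(a,1)$ and let $K=\lceil n^{a'}\rceil$. Take as columns all vectors with entries $1,1/2,\dots,1/K$ at distinct positions and zeros elsewhere. Centre them, and standardize them by their common factor, which is of order $n^{1/2}$. Add one bounded standardized column. Then $p\le n^K+1$, so $\log p\le n^a$ for large $n$.

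Centring does not affect scores. The $K$ largest residuals are $u_1>\dots>u_K$, so before scaling the largest score is attained by the vector $z$ with $z_k=1/k$ for $k\le K$. It equals $u^\T z=\sum_{k\le K}(1-A_k)/k\sim\log K$. All scores are at least $-A_d\sum_{k\le K}1/k$, and $A_d\to H_\tau<1$. The added column has score $O_{\pr}(n^{1/2})$, which is negligible against $n^{1/2}\log K$. With probability tending to one, $U$ is therefore attained by the column built from $z$.

Moreover, $z^\T\nabla^2L(0)z\le\sum_{k\le K}A_k/k^2\sim(\log K)/r_1$, so that
\begin{equation*}
\frac{(u^\T z)^2}{2L_0\,z^\T\nabla^2L(0)z}\ge\frac{a'}{2\pi}+o(1)>1 .
\end{equation*}
Thus $y\mapsto L(yz)^{1/2}$ has a negative second derivative at zero, and lies strictly below its tangent for small $y>0$. Hence $\lamg>\lambda_0$. \qed

\subsection*{Proof of Proposition~\ref{prop:scad}}
By Lemma~\ref{lem:perm}(b), the ratio of $\lambda_0$ to the deterministic number $\omega/\{n(\log n)^{1/2}\}$ is bounded away from zero and infinity in probability. Hence $\lambda_\alpha=O_{\pr}(\lambda_0)$.

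The predictor $\zeta=Ux^*/(2nA_d)$ uses one covariate. With probability tending to one, $\|\zeta\|_\infty\le B_nU/(2nA_d)\le1$. The inequality $\log y\le y-1$ gives $L(\zeta)-L_0+u^\T\zeta\le\sum_jm_j\varphi(\zeta_j)\le A_d\|\zeta\|_2^2$, so that $L_0-L(\zeta)\ge U^2/(4nA_d)$. The square-root loss thus decreases by at least $\lambda_0^2\,l_n(0)^{1/2}/(2A_d)$. The penalty increases by at most $c\lambda_\alpha^2$, and $l_n(0)\to\infty$. \qed

\section{Proofs for nonzero fits}\label{app:C}

\subsection*{Proof of Proposition~\ref{prop:alt}}
Assumption~\ref{as1} holds. Since $|L(\eta)-L_0|\le2d\|\eta\|_\infty$, we have $L(X\hat\beta)/(r_1\log n)\to\pi$ in probability. By~\eqref{eq:ident}, $Q$ differs from $\sum_{k\le d}1/m_k$ by at most $d$. Changing $\eta$ by $\epsilon$ in sup-norm changes each $\log m_k$ by at most $2\epsilon$. It therefore suffices to show that $\sum_{k\le d}1/m_k\sim r_1\log n$ in probability at $\eta=\eta^*$.

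There the weights are bounded away from zero and infinity. We have $A_k\ge k/W_1$, so the terms with $k>n/\log n$ sum to $O(n\log\log n)$. Uniformly in $k\le n/\log n$, we have $r_k\sim r_1$, $W_k\sim W_1$ and $1/m_k\sim W_1/(kw_k)$. Given $\eta^*$, the time of the $k$th event and the history before it, subject $j\in R_k$ is the one who fails with probability $w_j/W_k$. The variables $1/w_k-r_k/W_k$, set to zero for $k>d$, are thus bounded martingale differences. Their sum with weights $1/k$ is $O_{\pr}(1)$. Hence
\begin{equation*}
\sum_{k\le n/\log n}\frac{W_1}{kw_k}=\sum_{k\le n/\log n}\frac{W_1r_k}{kW_k}+O_{\pr}(n)=\{1+o_{\pr}(1)\}r_1\log n,
\end{equation*}
as required. \qed

\subsection*{Proof of Proposition~\ref{prop:close}}
For $j\in R_1$ we have $\eta_j=\log m_j-\log A_{k(j)}$, and $u_j=0$ otherwise. Summation by parts and~\eqref{eq:ident} give
\begin{equation*}
u^\T\eta=\sum_{j\in R_1}(\Delta_j-m_j)\log m_j+\sum_{k=2}^dS_k\log(1+1/S_k).
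\end{equation*}
In the first sum the terms with $\Delta_j=1$ are nonpositive. Since $\log(1+y)\le\min(y,y^{1/2})$,
\begin{equation*}
u^\T\eta\le\sum_{j>d}\min(1,m_j)^{1/2}+\sum_{k\le d}\min(1,S_k)^{1/2}\le n .
\end{equation*}
Let $q_k=w_k/W_k$, so that $m_k=q_k(1+S_k)$. From $\sum_jm_j=d$ we obtain
\begin{equation*}
\sum_{j>d}m_j+\sum_{k\le d}q_kS_k=\sum_{k\le d}(1-q_k)\le L(\eta).
\end{equation*}
As $\min(1,S_k)\le q_kS_k+1-q_k$, the Cauchy--Schwarz inequality gives $u^\T\eta\le\{2nL(\eta)\}^{1/2}$. At a lasso solution, $\tilde\lambda\|\beta\|_1=u^\T X\beta/n$, which proves~\eqref{eq:apriori}.

Let $\beta^{(1)}$ and $\beta^{(2)}$ be the two stationary points. They solve lasso problems with $\tilde\lambda_1/\tilde\lambda_2=(l_1/l_2)^{1/2}$. Optimality of $\beta^{(1)}$, followed by~\eqref{eq:apriori} for $\beta^{(2)}$, gives
\begin{equation*}
l_1-l_2\le\tilde\lambda_1\|\beta^{(2)}\|_1\le\min\{(l_1/l_2)^{1/2},\ (2l_1)^{1/2}\}.
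\end{equation*}
The second bound yields $l_2/l_1\ge1-(2/l_1)^{1/2}$. Inserting this in the first completes the proof. \qed

\end{document}
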